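# A Short Proof of the Limit Theorems for Wavelet Estimation in Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the two limit theorems of Lu and Li (2009) for the wavelet estimator in a varying-coefficient model. The setting is an interior point, fixed design cells of length $O(1/n)$, a continuous compactly supported scaling function, and i.i.d. covariates and homoscedastic errors satisfying a $(3+\delta)$th moment condition. For coefficients of Sobolev order above $3/2$, the error is almost surely $O(2^{-m}+n^{-1/3}\sqrt{\log n})$ when the resolution level satisfies $m\to\infty$ and $2^m=O(n^{1/3})$. For Hölder coefficients, regularly varying cell lengths and an undersmoothing level, the estimator evaluated at dyadic points is asymptotically normal. The proof needs no wavelet approximation theorem and no truncation. An example shows that the original rate statement requires a lower bound on $2^m$, which it omits.

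**Keywords:** Varying-coefficient models, wavelet, weighted sums, convergence rate, asymptotic normality.

**AMS Subject Classification:** Primary 62G08; secondary 62G20, 60F15.

## §1. Introduction

Letting regression coefficients depend on an index variable is a common way to make a linear model more flexible while keeping the smoothing problem one-dimensional. This gives the varying-coefficient model of Hastie and Tibshirani (1993),

$$y_i=x_i^\tau\beta(t_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $x_i\in\mathbb R^p$ is a covariate, $t_i\in[0,1]$ is a design point, $\beta=(\beta_1,\dots,\beta_p)^\tau$ is unknown, and $\tau$ denotes transposition. Fan and Zhang (2008) survey methods for estimating $\beta$.

Antoniadis et al. (1994) introduced a wavelet version of the smoother of Gasser and Müller (1979), and proved its asymptotic normality at dyadic points. Zhou and You (2004) used it in varying-coefficient partially linear models. For (1.1), Lu and Li (2009) obtained an almost sure rate and a normal limit.

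The proofs of Lu and Li import three substantial results. Two are from Antoniadis et al. (1994): an approximation theorem for Sobolev functions and a variance expansion. The third is a strong bound for weighted sums, from Härdle et al. (2000) and Zhou and You (2004). A separate calculation then controls the variance of the random bias term. Later work on censored dependent data (Zhou et al., 2019) also quotes kernel estimates from Antoniadis et al.

In this paper both theorems are proved without these results, by three observations.

1. The weights vanish outside a window of width $O(2^{-m})$. The bias term can therefore be bounded pathwise, and neither an approximation theorem nor a calculation of its variance is needed.
2. The almost sure rate follows from the expectation of one positive product, $\prod_i(1+v_i+v_i^2)$. No variable is truncated, and the weights may have either sign.
3. At a dyadic point, the variance is a Riemann sum for one fixed function.

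The ingredients have precedents. Locality of the weights is the usual tool for kernel smoothers (Tsybakov, 2009, Chapter 1). It is also developed for wavelet kernels, in a functional data model, in the recent preprint [12]. The product is adapted from Catoni (2012, Proposition 2.1), and treating the largest summand separately goes back at least to Fuk and Nagaev (1971). The error decomposition is that of Lu and Li, and the dyadic variance constant is due to Antoniadis et al. Our contribution is the shorter route to the two theorems. Beyond elementary analysis, it uses only the Markov inequality, the Borel–Cantelli lemma, the strong law of large numbers, and the theorems of Lévy and Slutsky.

Section 2 recalls the estimator, Section 3 states the assumptions and results, and Section 4 contains the proofs. Section 5 shows that two restrictions, left implicit in the original statements, cannot be omitted.

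## §2. The Wavelet Estimator

Let $0=s_0\le s_1\le\dots\le s_n=1$ and $A_i=[s_{i-1},s_i]$, and suppose $t_i\in A_i$. These quantities are nonrandom and may depend on $n$. Let $\phi$ be a real scaling function, so that its integer translates are orthonormal in $L^2(\mathbb R)$. For a nonrandom integer $m=m(n)\ge0$, put

$$h=2^{-m},\qquad E_m(t,s)=\frac1h\sum_{l\in\mathbb Z}\phi\Big(\frac th-l\Big)\phi\Big(\frac sh-l\Big),\qquad w_i(t)=\int_{A_i}E_m(t,s)\,\mathrm ds .$$

The estimator of Lu and Li (2009) is

$$\widehat\beta(t)=\Big(\sum_{i=1}^n w_i(t)x_ix_i^\tau\Big)^{-1}\sum_{i=1}^n w_i(t)x_iy_i. \tag{2.1}$$

We set it equal to zero if the matrix is singular. Its dyadic version is $\widehat\beta^d(t)=\widehat\beta(t^{(m)})$, where $t^{(m)}=\lfloor 2^mt\rfloor/2^m$.

## §3. Asymptotic Properties of the Estimator

The assumptions are numbered as in Lu and Li (2009).

**A1.** The pairs $(x_i,\epsilon_i)$, $i\ge1$, are i.i.d. copies of $(x,\epsilon)$, with $\mathsf E(\epsilon\mid x)=0$ and $\mathsf E(\epsilon^2\mid x)=\sigma^2$. The matrix $\Sigma=\mathsf E(xx^\tau)$ is nonsingular. The entries of $xx^\tau$ and $x\epsilon$ have finite $(3+\delta)$th moments for some $\delta>0$.

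**A2.** Each $\beta_j$ is the restriction to $[0,1]$ of a continuous function in the Sobolev space $H^\upsilon(\mathbb R)$, $\upsilon>1/2$.

**A3.** Each $\beta_j$ is Lipschitz of order $\gamma>0$.

**A4.** The scaling function $\phi$ is continuous and compactly supported, and $\int\phi=1$.

**A5.** $\max_i|A_i|=O(1/n)$, where $|A_i|=s_i-s_{i-1}$.

**A6.** $\max_i\big|\,n|A_i|-k(s_i)\big|\to0$ for some Lipschitz function $k$.

The conditional moments in A1 hold when the errors are independent of the covariates. They spell out what the original proof uses in its covariance formula (4.14). Condition A4 is weaker than the original one, which also asks for smoothness of $\phi$.

**Theorem 3.1** *Assume A1, A4, A5, and A2 with $\upsilon>3/2$. If $m\to\infty$ and $2^m=O(n^{1/3})$, then for each $t\in(0,1)$,*

$$\max_{1\le j\le p}|\widehat\beta_j(t)-\beta_j(t)|=O\big(2^{-m}+n^{-1/3}\sqrt{\log n}\big)\qquad\text{a.s.} \tag{3.1}$$

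*In particular, the error is a.s. $O(n^{-1/3}\log n)$ if also $2^{-m}=O(n^{-1/3}\log n)$, and it is a.s. $O(n^{-1/3}\sqrt{\log n})$ if $2^m\asymp n^{1/3}$.*

**Remark 1** Theorem 3.1 of Lu and Li asserts the rate $n^{-1/3}\log n$ with no lower bound on $2^m$. Read literally, that assertion is false (Example 1). Their proof discards a term of order $2^{-m}$ in its last step, and so uses $2^{-m}=O(n^{-1/3}\log n)$. Theorem 3.1 covers this whole range, and does not need their hypothesis $\gamma>1/3$.

**Theorem 3.2** *Assume A1 and A3–A6, and let $\alpha=\min(\gamma,1)$. If $n2^{-m}\to\infty$ and $n2^{-m(1+2\alpha)}\to0$, then for each $t\in(0,1)$,*

$$\sqrt{n2^{-m}}\,\big(\widehat\beta^d(t)-\beta(t)\big)\stackrel{D}{\longrightarrow}\mathrm N\big(0,\ \sigma^2k(t)\omega_0^2\,\Sigma^{-1}\big),\qquad \omega_0^2=\sum_{l\in\mathbb Z}\phi^2(l). \tag{3.2}$$

**Remark 2** Theorem 3.2 of Lu and Li assumes A2 as well. It also requires $n2^{-2m\upsilon^*}\to0$, where $\upsilon^*\le\min(3/2,\upsilon,\gamma+1/2)$. Since $2\upsilon^*\le1+2\alpha$, this implies our condition, so their theorem follows. They specify $t\in(0,1)$ only in their first theorem, but the restriction is needed in the second too (Example 2).

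## §4. Proofs of the Main Results

Sums over $i$ run from $1$ to $n$. The letter $C$ denotes constants independent of $n$, and $\|\cdot\|$ is the Euclidean norm. We need one lemma on the weights and one on weighted sums.

**Lemma 4.1** *Assume A4 and A5, and let $h\to0$ and $nh\to\infty$. Fix $t\in(0,1)$, let $u$ be either $t$ or $t^{(m)}$, and write $w_i=w_i(u)$.*

(a) *For large $n$,*
$$\sum_iw_i=1,\qquad \sum_i|w_i|\le C,\qquad \max_i|w_i|\le \frac{C}{nh},$$
*and $w_i=0$ unless $A_i\subset[t-Ch,t+Ch]$.*

(b) *If A6 holds and $u=t^{(m)}$, then $nh\sum_iw_i^2\to k(t)\omega_0^2$.*

**Proof** (a) Since $\phi$ is bounded and compactly supported, $|E_m(u,s)|\le C/h$, and $E_m(u,s)=0$ for $|s-u|>Ch$. Together with $|u-t|\le h$ and $|A_i|\le C/n=o(h)$, this gives every assertion except $\sum_iw_i=1$.

For that one, consider the continuous periodic function $P(z)=\sum_l\phi(z-l)$. We have $\int_0^1P=\int\phi=1$ and, by orthonormality, $\int_0^1P^2=\int\phi P=1$. Thus $\int_0^1(P-1)^2=0$, and $P\equiv1$. For large $n$ the support of $E_m(u,\cdot)$ lies in $[0,1]$, so

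$$\sum_iw_i=\int_{\mathbb R}E_m(u,s)\,\mathrm ds=P(u/h)=1.$$

(b) Since $u/h$ is an integer,

$$E_m(u,s)=\frac1hK\Big(\frac{s-u}h\Big),\qquad\text{where}\quad K(z)=\sum_l\phi(l)\phi(z+l). \tag{4.1}$$

The function $K$ is continuous and compactly supported, and $\int K^2=\omega_0^2$ by orthonormality. The rescaled cells $(A_i-u)/h$ have lengths $\Delta_i=|A_i|/h=O(1/(nh))$, and for large $n$ they cover the support of $K$. The mean value theorem gives $w_i=K(z_i)\Delta_i$ with $z_i$ in the $i$th rescaled cell. By (a) and A6, $n|A_i|\to k(t)$ uniformly over the indices with $w_i\ne0$. Hence

$$nh\sum_iw_i^2=\sum_in|A_i|\,K(z_i)^2\Delta_i=\big(k(t)+o(1)\big)\sum_iK(z_i)^2\Delta_i\longrightarrow k(t)\int K^2 .\qquad\square$$

**Lemma 4.2** *Let $Z_1,Z_2,\dots$ be i.i.d. with $\mathsf E|Z_1|^{3+\delta}<\infty$ for some $\delta>0$. Let $a_{ni}$ be real constants with $\max_i|a_{ni}|=O(n^{-2/3})$ and $\sum_i|a_{ni}|=O(1)$. Then*

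$$\sum_ia_{ni}(Z_i-\mathsf EZ_i)=O\big(n^{-1/3}\sqrt{\log n}\big)\qquad\text{a.s.}$$

**Proof** We may assume $\mathsf EZ_1=0$. For $n\ge2$ put $v_i=n^{1/3}\sqrt{\log n}\;a_{ni}Z_i$. Since $\sum_ia_{ni}^2=O(n^{-2/3})$, there is a constant $c$ with $\sum_i\mathsf Ev_i^2\le c\log n$. The product $\Pi_n=\prod_i(1+v_i+v_i^2)$ is positive, and independence gives

$$\mathsf E\,\Pi_n=\prod_i(1+\mathsf Ev_i^2)\le n^c.$$

So $\mathsf P(\Pi_n>n^{c+2})\le n^{-2}$. By the Borel–Cantelli lemma, almost surely $\Pi_n\le n^{c+2}$ for all large $n$.

The strong law gives $\max_{i\le n}|Z_i|^{3+\delta}\le\sum_i|Z_i|^{3+\delta}=O(n)$ a.s. Consequently

$$\max_i|v_i|=O\big(n^{1/(3+\delta)-1/3}\sqrt{\log n}\big)\to0\qquad\text{a.s.}$$

Now $e^v\le1+v+v^2$ for $|v|\le1$. Almost surely, for all large $n$, we therefore have

$$\sum_iv_i\le\log\Pi_n\le(c+2)\log n .$$

Apply the same argument to $-Z_i$, and divide by $n^{1/3}\sqrt{\log n}$. $\square$

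Both theorems are read off from one identity. With $u$ and $w_i$ as in Lemma 4.1, put

$$S=\sum_iw_ix_ix_i^\tau,\qquad L=\sum_iw_ix_i\epsilon_i,\qquad T=\sum_i|w_i|\,\|x_i\|^2 .$$

By A1 and Lemma 4.1(a), $\mathsf ES=\Sigma$, $\mathsf EL=0$ and $\mathsf ET\le C$ for large $n$. When $S$ is invertible, substituting (1.1) into (2.1) gives

$$\widehat\beta(u)-\beta(t)=S^{-1}(L+B),\qquad B=\sum_iw_ix_ix_i^\tau\big(\beta(t_i)-\beta(t)\big). \tag{4.2}$$

Only indices with $|t_i-t|\le Ch$ contribute to $B$. If $\beta$ is Lipschitz of order $\alpha\le1$, it follows that

$$\|B\|\le Ch^\alpha T. \tag{4.3}$$

**Proof of Theorem 3.1** Take $u=t$. If $f\in H^\upsilon(\mathbb R)$ with $\upsilon>3/2$, its Fourier transform satisfies $\int|\xi\widehat f(\xi)|\,\mathrm d\xi<\infty$ by the Cauchy–Schwarz inequality, so $f'$ is bounded. Thus (4.3) holds with $\alpha=1$.

Since $1/(nh)=O(n^{-2/3})$, Lemma 4.1(a) shows that both $w_i$ and $|w_i|$ are admissible weights in Lemma 4.2. Applying that lemma to $T$ and to the entries of $S$ and $L$ gives

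$$S\to\Sigma,\qquad T=O(1),\qquad L=O\big(n^{-1/3}\sqrt{\log n}\big)\qquad\text{a.s.}$$

As $\Sigma$ is nonsingular, (3.1) follows from (4.2) and (4.3). $\square$

**Proof of Theorem 3.2** Take $u=t^{(m)}$. The hypotheses imply $h\to0$, so Lemma 4.1 applies. Each entry of $S$ has variance $O(\sum_iw_i^2)=O(1/(nh))$, whence $S\to\Sigma$ in probability. By A3 and (4.3),

$$\mathsf E\big\|\sqrt{nh}\,B\big\|\le C\sqrt{nh^{1+2\alpha}}\to0 .$$

It remains to treat $\sqrt{nh}\,L=\sum_ic_ix_i\epsilon_i$, where $c_i=\sqrt{nh}\,w_i$. Lemma 4.1 gives $\max_i|c_i|\to0$ and $\sum_ic_i^2\to k(t)\omega_0^2$. The vector $x\epsilon$ has mean zero and covariance $\sigma^2\Sigma$, so its characteristic function $\psi$ satisfies $\log\psi(\theta)=-\tfrac12\sigma^2\theta^\tau\Sigma\theta+o(\|\theta\|^2)$ as $\theta\to0$. For fixed $\theta\in\mathbb R^p$, the characteristic function of $\sqrt{nh}\,L$ is therefore

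$$\prod_i\psi(c_i\theta)=\exp\Big\{\big(-\tfrac12\sigma^2\theta^\tau\Sigma\theta+o(1)\big)\sum_ic_i^2\Big\}\longrightarrow\exp\Big\{-\tfrac12\sigma^2k(t)\omega_0^2\,\theta^\tau\Sigma\theta\Big\}.$$

Hence $\sqrt{nh}\,L\stackrel{D}{\longrightarrow}\mathrm N(0,\sigma^2k(t)\omega_0^2\Sigma)$, including the degenerate case $k(t)=0$. Now (4.2) and Slutsky's theorem give (3.2). $\square$

## §5. Two Examples

These examples justify Remarks 1 and 2 and play no part in the proofs. In both, $p=1$, $x_i\equiv1$, $t_i=s_i=i/n$, and the errors are standard normal, so $k\equiv1$. The scaling function is any one satisfying A4. The function $K$ is as in (4.1), and $\int K=P(0)=1$.

**Example 1** *An upper bound on $2^m$ alone does not give the rate $n^{-1/3}\log n$.* The function $zK(z)$ is continuous, compactly supported and not identically zero. By the Weierstrass theorem, it is not orthogonal to every polynomial. Hence $\mu=\int z^rK(z)\,\mathrm dz\ne0$ for some integer $r\ge1$.

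Take $\beta(s)=(s-1/2)^r$, $t=1/2$ and $2^m\asymp\log n$. For large $n$, the point $t$ is dyadic of order $m$ and $S=1$. By (4.1) and Lemma 4.2,

$$\widehat\beta(t)-\beta(t)=\int_0^1 E_m(t,s)\beta(s)\,\mathrm ds+O(n^{-1})+L=\mu h^r+O\big(n^{-1/3}\sqrt{\log n}\big)\qquad\text{a.s.}$$

The error thus has exact order $(\log n)^{-r}$, although $\beta$ is smooth, $m\to\infty$ and $2^m=O(n^{1/3})$.

**Example 2** *The limit (3.2) does not extend to all of $[0,1]$.* Take $\beta\equiv0$ and $2^m\asymp n^{1/2}$, and let $a=\int_0^\infty K$. For large $n$, we have $S=a$ at $t=0$ and $S=1-a$ at $t=1$. At these two points $\sqrt{nh}\,L$ is centred normal. By the Riemann sums in Lemma 4.1(b), its variances tend to $\int_0^\infty K^2$ and $\int_{-\infty}^0K^2$ respectively.

If (3.2) held at both endpoints, we would have $a\notin\{0,1\}$ and

$$\int_0^\infty K^2=a^2\omega_0^2,\qquad\int_{-\infty}^0K^2=(1-a)^2\omega_0^2 .$$

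Adding gives $a^2+(1-a)^2=1$, so $a\in\{0,1\}$, a contradiction.

## References

[1] Antoniadis, A., Grégoire, G. and McKeague, I.W., Wavelet methods for curve estimation, *J. Amer. Statist. Assoc.*, **89**(1994), 1340–1353.

[2] Catoni, O., Challenging the empirical mean and empirical variance: a deviation study, *Ann. Inst. H. Poincaré Probab. Statist.*, **48**(2012), 1148–1185; arXiv:1009.2048.

[3] Fan, J. and Zhang, W., Statistical methods with varying coefficient models, *Statistics and Its Interface*, **1**(2008), 179–195.

[4] Fuk, D.Kh. and Nagaev, S.V., Probability inequalities for sums of independent random variables, *Theory Probab. Appl.*, **16**(1971), 643–660.

[5] Gasser, T. and Müller, H.-G., Kernel estimation of regression functions, in *Smoothing Techniques for Curve Estimation*, Lecture Notes in Math. **757**, Springer, 1979, 23–68.

[6] Härdle, W., Liang, H. and Gao, J., *Partially Linear Models*, Physica-Verlag, Heidelberg, 2000.

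[7] Hastie, T. and Tibshirani, R., Varying-coefficient models, *J. R. Statist. Soc. Ser. B*, **55**(1993), 757–796.

[8] Lu, Y. and Li, Z., Wavelet estimation in varying-coefficient models, *Chinese Journal of Applied Probability and Statistics*, **25(4)**(2009).

[9] Tsybakov, A.B., *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[10] Zhou, X., Ni, B., Wang, H. and Huang, X., Berry-Esseen bounds for wavelet estimator in time-varying coefficient models with censored dependent data, *Math. Slovaca*, 2019, doi:10.1515/ms-2017-0301.

[11] Zhou, X. and You, J., Wavelet estimation in varying-coefficient partially linear regression models, *Statist. Probab. Lett.*, **68**(2004), 91–104.

[12] *On the asymptotic normality of sparse functional data analysis via boundary orthogonal wavelets*, preprint, arXiv:2612.38096, 2026.
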